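# On the negative power of one-step estimates of the cross-power spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear estimators of the cross-power spectrum of a stationary process observed through a compact operator. Two-step estimates are always positive semidefinite, whereas one-step estimates may have negative eigenvalues. We ask how much negative power a linear estimator must produce, in the worst case, in order to reach a given accuracy. Under a source condition of order $\mu$, with noise level $\delta$, we prove two results. (i) For regularly decaying singular values, the least negative power compatible with the rate $\delta^\gamma$ converges to a step function of $\gamma$, which we determine. It jumps from $0$ to one third of the true power at $\gamma=\mu/(\mu+2)$, and has infinitely many further jumps accumulating at $\mu/(\mu+1)$. (ii) At the rate $\delta^{\mu/(\mu+1)}$ we determine the least negative power up to an additive constant for every forward operator. For polynomial or exponential decay of the singular values it diverges like $\frac1{2\pi}\log\log(1/\delta)$. The one-step Tikhonov method attains this bound, while one-step truncated SVD can be exponentially worse.

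*Keywords:* regularization theory, cross-power spectrum, filter factors, positive semidefiniteness, Schur multipliers, functional connectivity.

## 1. Introduction

Frequency-domain studies of brain connectivity require the cross-power spectrum of neural sources that are observed only indirectly, through magneto- or electro-encephalographic (M/EEG) recordings. The usual procedure has two steps: the source time series are reconstructed by regularization, and their cross-spectrum is then computed.

This procedure is delicate to tune. Following the simulations of Hincapié et al. [7], Vallarino, Sommariva, Piana and Sorrentino [12] proved that, for white signals and noise, the best Tikhonov parameter for the cross-spectrum is less than half the best one for the signal. Further numerical studies appeared in [13, 14].

The authors of [12] also examined a one-step approach, which regularizes the linear equation between the two cross-spectra directly. Plotted against the product $\sigma_i\sigma_j$ of two singular values, the two-step filter factors jitter while the one-step factors lie on a monotone curve. They read this as evidence in favour of the second approach. One-step methods have been developed in [10] and [3], and the latter shows that its iterates can be kept Hermitian.

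A cross-power spectrum is, however, more than Hermitian. It is positive semidefinite, because no linear combination of the sources has negative power. The two-step approach guarantees this and the one-step approach does not. We therefore consider the following problem: *how much negative power is the price of removing the jitter, and can any linear estimator obtain the same accuracy at a lower price?*

We will solve this problem over all linear estimators, whether or not they are defined by filter factors. The price turns out to be quantized. Any improvement on the exponent $\mu/(\mu+2)$, which two-step truncated SVD attains, costs a negative power of at least $1/3$. That same cost buys every exponent up to $3\mu/(3\mu+4)$, where the next jump occurs, and so on. At the one-step rate the cost is unbounded.

Conflicts between positivity and accuracy are familiar from higher-order lag windows in spectral estimation [11], and our divergence result is in the spirit of the Kharshiladze–Lozinski theorem on polynomial projections [4]. The closest mathematical results concern Schur multipliers. The norm of triangular truncation of $n\times n$ matrices has order $\log n$ [8], with leading constant $1/\pi$ [2, 9]. Aleksandrov and Peller [1, Sections 3–4] found the order of the multiplier norm of $(e^x-e^y)/(e^x+e^y)$ on an interval, and this kernel is essentially the one-step Tikhonov filter in logarithmic variables. Those works estimate given multipliers. Our contribution is the optimal trade-off over all linear estimators.

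Section 2 formalizes the question, and Section 3 expresses negative power through filter factors. Section 4 contains the main results. Section 5 applies them to the two one-step methods of [12], and Section 6 discusses their scope.

## 2. Definition of the problem

Let $Y(t)=GX(t)+N(t)$, where $X$ and $N$ are independent, zero-mean stationary processes. At a fixed frequency, the cross-power spectra $S^y$, $S$ and $E$ of $Y$, $X$ and $N$ satisfy

$$S^y=GSG^*+E. \tag{1}$$

Here $S,E\succeq0$, and $\operatorname{tr}S$ is the total source power.

We take $G$ to be a compact operator between separable complex Hilbert spaces, which includes the matrices of [12]. Its nonzero singular values are normalized so that $1=\sigma_1\ge\sigma_2\ge\cdots$, and its singular vectors satisfy $Gv_i=\sigma_iu_i$. We write $|G|=(G^*G)^{1/2}$, and denote the Frobenius and trace norms by $\|\cdot\|_F$ and $\|\cdot\|_1$.

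A *linear estimator* $\mathcal R$ is any bounded real-linear map from Hermitian Hilbert–Schmidt operators on the data space to those on the source space. The main examples are the filters

$$\mathcal R_\Phi(S^y)=\sum_{i,j}\Phi_{ij}\,\frac{u_i^*S^yu_j}{\sigma_i\sigma_j}\,v_iv_j^*, \tag{2}$$

where $\Phi$ is real and symmetric and $\Phi_{ij}/(\sigma_i\sigma_j)$ is bounded. Two-step methods have $\Phi_{ij}=\varphi_i\varphi_j$. One-step truncated SVD (tSVD) and the one-step Tikhonov method have, respectively,

$$\Phi^{\rm tSVD}_{ij}=\mathbb 1[\sigma_i\sigma_j\ge\tau],\qquad \Phi^{\rm Tik}_{ij}=\frac{\sigma_i^2\sigma_j^2}{\sigma_i^2\sigma_j^2+\lambda}. \tag{3}$$

For a compact Hermitian $A$, let $\operatorname{neg}A$ be the sum of the moduli of its negative eigenvalues. Equivalently,

$$\operatorname{neg}A=\sup\{-\operatorname{tr}(PA):\ 0\preceq P\preceq I,\ P\text{ of finite rank}\}. \tag{4}$$

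**Definition 1.** Fix $\mu>0$. The *reconstruction error* of $\mathcal R$ at noise level $\delta$ is

$$\varepsilon_\delta(\mathcal R)=\sup\|\mathcal R(GSG^*+E)-S\|_F .$$

The supremum runs over $S=|G|^\mu W|G|^\mu$ with $W\succeq0$, $\|W\|_F\le1$, and over $E\succeq0$ with $\|E\|_F\le\delta$. The *negative power* of $\mathcal R$ is

$$\mathcal N(\mathcal R)=\sup\{\operatorname{neg}\mathcal R(GSG^*):\ S\succeq0,\ \operatorname{tr}S=1\}.$$

The *least negative power* at accuracy $\eta$ is

$$\mathcal N^*(\delta,\eta)=\inf\{\mathcal N(\mathcal R):\ \mathcal R\text{ linear},\ \varepsilon_\delta(\mathcal R)\le\eta\},$$

with $\inf\emptyset=+\infty$.

The condition on $S$ in the error is the usual Hölder source condition [5] for the operator $G\otimes G$. Expanding in singular vectors gives

$$\varepsilon_\delta(\mathcal R_\Phi)\le\sup_{i,j}|1-\Phi_{ij}|(\sigma_i\sigma_j)^\mu+\delta\sup_{i,j}\frac{|\Phi_{ij}|}{\sigma_i\sigma_j}. \tag{5}$$

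In particular, one-step tSVD with $\tau=\delta^{1/(\mu+1)}$ has error at most $2\delta^{\mu/(\mu+1)}$, the classical optimal order.

**Remark 1.** Positivity can fail without noise or cross-talk. Let $G=\operatorname{diag}(1,\sigma)$ with $0<\sigma<1$. On exact data, the two-step Tikhonov method returns the true squared coherence $|S_{12}|^2/(S_{11}S_{22})$. The one-step method multiplies it by

$$\frac{\Phi_{12}^2}{\Phi_{11}\Phi_{22}}=1+\frac{\lambda(1-\sigma^2)^2}{(\sigma^2+\lambda)^2}.$$

This factor exceeds $1$ for every $\lambda>0$, and exceeds $25$ for $\sigma=0.1$, $\lambda=0.01$.

Our aim in the following sections is to determine $\mathcal N^*$.

## 3. Negative power with filter factors

For a probability vector $p$, let $\Phi[p]$ be the matrix with entries $\sqrt{p_ip_j}\,\Phi_{ij}$, and put

$$\nu(\Phi)=\sup_p\operatorname{neg}\Phi[p].$$

By (4), $\operatorname{neg}$ is convex and lower semicontinuous, so sources $S=xx^*$ suffice in the definition of $\mathcal N$. For such a source, the estimate (2) has the same nonzero eigenvalues as $\Phi[p]$ with $p_i=|v_i^*x|^2$. These weights sum to at most one, and every probability vector occurs. Hence

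$$\mathcal N(\mathcal R_\Phi)=\nu(\Phi).$$

Let $\|\Phi\|_{\rm m}$ be the norm of the entrywise multiplication $S\mapsto\Phi\circ S$ with respect to $\|\cdot\|_1$. Clearly $\|\Phi\circ\Psi\|_{\rm m}\le\|\Phi\|_{\rm m}\|\Psi\|_{\rm m}$.

**Lemma 1.**

(a) The quantity $\nu$ does not increase on passing to a principal submatrix or on adding a positive semidefinite matrix. It is unchanged by repeating indices or by adding zero rows and columns.

(b) We have $\nu(\Phi)\le\nu(\Psi)+\|\Phi-\Psi\|_{\rm m}$. If $\Phi$ has nonnegative diagonal, then $\nu(\Phi)\le\frac12\|\Phi\|_{\rm m}$.

(c) If $\Phi_{ij}=\langle a_i,b_j\rangle$ for vectors in a Hilbert space, then $\|\Phi\|_{\rm m}\le\sup_i\|a_i\|\,\sup_j\|b_j\|$.

*Proof.* The first sentence of (a) follows by using zero weights and by (4). Zero rows contribute only zero eigenvalues. If $\Phi_{ij}=\Psi_{f(i)f(j)}$, then $\Phi[p]$ has the same nonzero eigenvalues as $\Psi[p']$, where $p'_k=\sum_{f(i)=k}p_i$.

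Part (b) follows from (4) and from $2\operatorname{neg}A=\|A\|_1-\operatorname{tr}A$.

Part (c) is the standard factorization bound. The matrix $\Phi\circ xy^*$ is a product of two operators with Frobenius norms at most $\|x\|\sup\|a_i\|$ and $\|y\|\sup\|b_j\|$. The general case follows by singular value decomposition. ∎

**Definition 2.** A *staircase* is a symmetric matrix of zeros and finitely many ones whose rows are nonincreasing. Its number of *steps* is the number of its distinct nonzero rows. Let $H_n$ be the $n\times n$ staircase $(H_n)_{kl}=\mathbb 1[k+l\le n+1]$, and set

$$\nu_0=0,\qquad \nu_m=\nu(H_{2m})\quad(m\ge1).$$

By (4), $\nu_m$ is the value of a semidefinite program: maximize $-\operatorname{tr}(H_{2m}X)$ subject to $0\preceq X\preceq\operatorname{diag}(p)$ and $\sum p_k=1$.

**Proposition 1.**

(i) A staircase with $r$ steps has $\nu=\nu(H_r)=\nu_{\lfloor r/2\rfloor}$.

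(ii) We have $\nu_1=1/3$, and the sequence $(\nu_m)$ is strictly increasing.

(iii) For every $n\ge1$,

$$\frac{\log n}{2\pi}-1\le\operatorname{neg}(H_n/n)\le\nu(H_n)\le\frac{\log n}{2\pi}+1 .$$

*Proof.* (i) Removing zero rows and repeated indices leaves an $r\times r$ matrix with $r$ distinct, nested, nonzero rows, which must be $H_r$. Clearly $\nu(H_1)=0$.

For $m\ge1$, deleting the index $m+1$ from $H_{2m+1}$ leaves $H_{2m}$, so $\nu(H_{2m+1})\ge\nu_m$. Replacing the diagonal entry at that index by zero gives a staircase with $2m$ steps, which differs from $H_{2m+1}$ by a positive semidefinite matrix. Lemma 1(a) then gives $\nu(H_{2m+1})\le\nu_m$.

(ii) For $p=(t,1-t)$ we have

$$\operatorname{neg}H_2[p]=\tfrac12\big(\sqrt{4t-3t^2}-t\big).$$

The maximum is $1/3$, attained at $t=1/3$.

Now assume $\nu_m>\nu_{m-1}$, and let $p$ be a maximizer for $H_{2m}$. Deleting the index $m+1$ leaves $H_{2m-1}$, so (i) forces $\omega:=p_{m+1}>0$. Replace this index by three copies to obtain a matrix $B$. Then $H_{2m+2}=B+D$, where $D$ consists of $H_2$ placed at the indices $m+1,m+2$.

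Give the three copies the weights $t,2t,\omega-3t$, with $t>0$ small, and call the new probability vector $p'$. Let $P_0$ project onto the negative eigenspace of $B[p']$, so that $-\operatorname{tr}(P_0B[p'])=\nu_m$.

On the three copies, every vector in the range of $B[p']$ is proportional to $(\sqrt t,\sqrt{2t},\sqrt{\omega-3t})$. The diagonal entries of $P_0$ at $m+1$ and $m+2$ therefore sum to at most $3t/\omega$. Since $D[p']$ has norm $2t$,

$$|\operatorname{tr}(P_0D[p'])|\le6t^2/\omega .$$

The vector $y=(1,-\sqrt2,\sqrt{t/(\omega-3t)})$, supported on the three copies, lies in the kernel of $B[p']$. It satisfies $y^*D[p']y=-3t$ and $\|y\|^2=3+O(t)$. Using the projector $P_0+yy^*/\|y\|^2$ in (4), we get

$$\nu_{m+1}\ge\nu_m+t-O(t^2)>\nu_m$$

for small $t$.

(iii) We adapt the classical arguments for triangular truncation [8, 9]. Put $s_{kl}=n+\frac32-k-l$, so that $2(H_n)_{kl}-1=\operatorname{sgn}s_{kl}$.

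The numbers $1/(\pi(j+\frac12))$, $j\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm i\theta/2}$ on $(0,2\pi)$. The symmetric matrix $Q_{kl}=1/(\pi s_{kl})$ is a section of the corresponding unitary Toeplitz matrix, with its rows reversed. Hence it has norm at most one. Taking $P=(I-Q)/2$ in (4) gives

$$\operatorname{neg}(H_n/n)\ge\frac1{2\pi n}\sum_{j=0}^{n-1}\frac{n-j}{j+\frac12}-\frac12\ge\frac{\log n-1}{2\pi}-\frac12 .$$

For the upper bound, let $\theta_j=(2j+1)\pi/n$. For $s\in\mathbb Z+\frac12$ with $|s|<n$,

$$\operatorname{sgn}s=\frac1n\sum_{j=0}^{n-1}\frac{\sin(s\theta_j)}{\sin(\theta_j/2)} .$$

Indeed, for $s>0$ the quotient equals $\sum_{|h|<s}e^{\mathrm ih\theta_j}$, and only $h=0$ survives the sum over $j$. By the addition formula and Lemma 1(c), each matrix $(\sin(s_{kl}\theta_j))_{k,l}$ has multiplier norm at most one. Since $1/\sin x\le1/x+1/(\pi-x)$ on $(0,\pi)$,

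$$\|(\operatorname{sgn}s_{kl})\|_{\rm m}\le\frac4\pi\sum_{j=0}^{n-1}\frac1{2j+1}\le\frac2\pi\log n+2 .$$

Thus $\|H_n\|_{\rm m}\le\frac1\pi\log n+\frac32$, and Lemma 1(b) completes the proof. ∎

## 4. The relationship between accuracy and negative power

We now turn to arbitrary linear estimators. An accurate estimator must nearly preserve the entries of $S$ for which $\sigma_i\sigma_j$ is large, and nearly suppress those for which it is small. On suitably chosen singular vectors it is therefore forced to act like $H_n$.

**Lemma 2.** Suppose $\varepsilon_\delta(\mathcal R)\le\eta$. Given distinct indices $i_1,\dots,i_n$, set $t_{kl}=\sigma_{i_k}\sigma_{i_l}$ and

$$\beta_{kl}=\begin{cases}\eta\,t_{kl}^{-\mu}&\text{if }k+l\le n+1,\\ \eta\,t_{kl}/\delta&\text{if }k+l\ge n+2.\end{cases}$$

Let $p$ be a probability vector and $x=\sum_k\sqrt{p_k}\,v_{i_k}$. There is an orthogonal projector $P$ of rank at most $n$ such that

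$$\mathcal N(\mathcal R)\ge-\operatorname{tr}\big(P\,\mathcal R(Gxx^*G^*)\big)\ge\operatorname{neg}H_n[p]-2\Big(n\sum_{k,l}p_kp_l\beta_{kl}^2\Big)^{1/2}. \tag{6}$$

*Proof.* In Definition 1, take first $E=0$ and then $W=0$. Splitting Hermitian operators into positive and negative parts, we obtain

$$\|\mathcal R(GSG^*)-S\|_F\le\sqrt2\,\eta\|W\|_F,\qquad\|\mathcal R(E)\|_F\le\sqrt2\,\frac\eta\delta\|E\|_F$$

for all Hermitian $W$ and $E$, where $S=|G|^\mu W|G|^\mu$.

Write $xx^*=Z+Z'$, with

$$Z=\sum_{k+l\le n+1}\sqrt{p_kp_l}\,v_{i_k}v_{i_l}^* .$$

Apply the first inequality to $S=Z$ and the second to $E=GZ'G^*$. Adding them and using $a+b\le\sqrt{2(a^2+b^2)}$ gives

$$\|\mathcal R(Gxx^*G^*)-Z\|_F\le2\Big(\sum_{k,l}p_kp_l\beta_{kl}^2\Big)^{1/2}.$$

Let $P$ project onto the negative eigenspace of $Z$. Then $-\operatorname{tr}(PZ)=\operatorname{neg}H_n[p]$ and $\|P\|_F\le\sqrt n$, and (6) follows by the Cauchy–Schwarz inequality. ∎

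### 4.1. Rates below the optimal order

Set $\gamma_{-1}=0$ and

$$\gamma_m=\frac{(2m+1)\mu}{(2m+1)\mu+2m+2},\qquad m=0,1,2,\dots$$

These exponents increase from $\mu/(\mu+2)$ to the limit $\mu/(\mu+1)$.

**Theorem 1.** Assume that $G$ has infinite rank and that $\log\sigma_{i+1}/\log\sigma_i\to1$. Let $K\ge2$ and $\gamma>0$. Then

$$\lim_{\delta\to0}\mathcal N^*(\delta,K\delta^\gamma)=\begin{cases}\nu_m&\text{if }\gamma_{m-1}<\gamma\le\gamma_m,\\ +\infty&\text{if }\gamma\ge\mu/(\mu+1).\end{cases}$$

The assumption covers, for example, $\sigma_i\asymp i^{-b}$ and $\sigma_i\asymp\exp(-ci^b)$ for all $b,c>0$.

*Proof.* We first construct an estimator for $\gamma\le\gamma_m$. Let $\delta<1$, $n=2m+1$ and $q=\delta^{1/(n\mu+n+1)}$. Define integers $b_i\ge0$ by $q^{b_i+1}<\sigma_i\le q^{b_i}$, and put

$$\Phi_{ij}=\mathbb 1[b_i+b_j\le2m]. \tag{7}$$

If $\Phi_{ij}=0$ then $\sigma_i\sigma_j\le q^n$, and if $\Phi_{ij}=1$ then $\sigma_i\sigma_j>q^{n+1}$. By (5),

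$$\varepsilon_\delta(\mathcal R_\Phi)\le q^{n\mu}+\delta q^{-n-1}=2\delta^{\gamma_m}\le K\delta^\gamma .$$

The matrix $\Phi$ is a staircase with at most $2m+1$ steps, so Proposition 1 gives $\mathcal N^*(\delta,K\delta^\gamma)\le\nu_m$.

Conversely, let $m\ge1$ and $\gamma>\gamma_{m-1}$, and now put $n=2m$. The inequality on $\gamma$ is equivalent to $(1-\gamma)/n<\gamma/((n-1)\mu)$. We can therefore choose $\theta>0$ with

$$\frac{1-\gamma}{n}<\theta<\frac{\gamma}{(n-1)\mu}.$$

For $k=1,\dots,n$, let $i_k$ be the first index with $\sigma_{i_k}\le\delta^{(k-1)\theta}$. The assumption on $G$ gives $\sigma_{i_k}=\delta^{(k-1)\theta+o(1)}$. In particular, these indices are distinct for small $\delta$. With $\eta=K\delta^\gamma$,

$$\beta_{kl}\le\begin{cases}K\delta^{\gamma-(n-1)\mu\theta+o(1)}&\text{if }k+l\le n+1,\\ K\delta^{\gamma-1+n\theta+o(1)}&\text{if }k+l\ge n+2.\end{cases}$$

Both bounds tend to zero, and neither depends on $\mathcal R$. Lemma 2, with $p$ a maximizer for $H_{2m}$, yields

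$$\liminf_{\delta\to0}\mathcal N^*(\delta,K\delta^\gamma)\ge\nu_m .$$

For $m=0$ this bound is trivial. If $\gamma\ge\mu/(\mu+1)$ it holds for every $m$, and $\nu_m\to\infty$ by Proposition 1(iii). ∎

**Remark 2.** For $\mu=1$, the limiting negative power is $0$ up to $\gamma=1/3$. It is exactly $1/3$ for $1/3<\gamma\le3/7$, then $\nu_2$ for $3/7<\gamma\le5/11$, and so on. By Proposition 1(ii), every threshold is a true jump. The heights of the steps depend neither on $G$ nor on $\mu$.

**Remark 3.** The optimal estimator (7) can be assembled from two-step estimates. Let $T_{a,b}$ be the two-step estimate with $\varphi_i=\mathbb 1[a\le b_i\le b]$. Grouping the pairs $(i,j)$ by $\min(b_i,b_j)$ gives

$$\mathcal R_\Phi(S^y)=\sum_{a=0}^{m}T_{a,\,2m-a}-\sum_{a=0}^{m-1}T_{a+1,\,2m-a}.$$

This is an inclusion–exclusion formula of the kind used in the sparse-grid combination technique [6].

**Remark 4.** Theorem 1 also holds, for $K\ge4m+3$, if the operator norm replaces the Frobenius norm throughout Definition 1 and estimators act on bounded data. This setting admits white noise $E=\delta I$. In Lemma 2 only a factor depending on $n$ changes. For the upper bound, group the rows of (7) by the value of $b_i$, with $n=2m+1$. The estimator is a sum of $n$ maps $E\mapsto AEB$ with $\|A\|\|B\|\le q^{-n-1}$. Its bias is a sum of $n+1$ maps $W\mapsto AWB$ with $\|A\|\|B\|\le q^{n\mu}$.

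### 4.2. The optimal order

The next result is non-asymptotic and makes no assumption on the singular values, so it applies to every forward matrix. For $0<\tau\le1$ and $w\ge1$, define

$$a_i=\Big\lfloor\frac1w\log\frac{\sigma_i}{\sqrt\tau}\Big\rfloor,\qquad\Theta^w_{ij}=\mathbb 1[a_i+a_j\ge0]. \tag{8}$$

Thus $\Theta^w$ is the one-step tSVD filter computed after rounding the singular values down to the grid $\sqrt\tau\,e^{w\mathbb Z}$. Let $r_w(\tau)\ge1$ be its number of steps.

**Theorem 2.** There is a constant $C_\mu$, depending only on $\mu$, with the following property. For every $G$, every $0<\delta\le1$ and every $w\ge1$, with $\tau=\delta^{1/(\mu+1)}$,

$$\Big|\mathcal N^*\big(\delta,\,2e^{\mu w}\delta^{\mu/(\mu+1)}\big)-\frac1{2\pi}\log r_w(\tau)\Big|\le C_\mu .$$

*Proof.* Put $\eta=2e^{\mu w}\tau^\mu$ and $r=r_w(\tau)$. If $\Theta^w_{ij}=1$ then $\sigma_i\sigma_j\ge\tau$, and otherwise $\sigma_i\sigma_j<e^w\tau$. By (5), this filter has error at most $\eta$. Proposition 1 gives the upper bound.

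For the lower bound, choose representatives $j_1<\dots<j_r$ of the distinct nonzero rows, and write $A_k=a_{j_k}$. The integers $A_k$ are strictly decreasing, and $A_k+A_l\ge0$ exactly when $s:=r+1-k-l\ge0$. Therefore

$$A_k+A_l\ge A_{r+1-l}+A_l+s\ge s\qquad(s\ge0),$$

$$A_k+A_l\le A_{r+2-l}+A_l+s+1\le s\qquad(s<0).$$

By (8), it follows that

$$\sigma_{j_k}\sigma_{j_l}\ge\tau e^{ws}\quad(s\ge0),\qquad\sigma_{j_k}\sigma_{j_l}\le\tau e^{w(s+2)}\quad(s<0). \tag{9}$$

We thin out these indices to move all products away from $\tau$. Let $d$ be the least even integer with $d\ge2\mu+6$. If $r<d$, the claim follows from $\mathcal N^*\ge0$. Otherwise put $n=\lfloor r/d\rfloor\ge r/(2d)$, and define an integer $c$ and $\kappa\in\{0,1\}$ by

$$2c=r+1-dn+d/2-\kappa .$$

Then $c\ge1$ and $c+d(n-1)\le r$, so we may set $i_k=j_{c+d(k-1)}$ for $k=1,\dots,n$. For the pair $(i_k,i_l)$, the value of $s$ in (9) is

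$$s=d\big(n+\tfrac32-k-l\big)+\kappa .$$

If $k+l=n+1-h$ with $h\ge0$, then $s\ge h+1$, and

$$\beta_{kl}\le2e^{\mu w(1-s)}\le2e^{-\mu h}.$$

If $k+l=n+2+h$ with $h\ge0$, then $\mu+s+2\le-h$, and

$$\beta_{kl}\le2e^{w(\mu+s+2)}\le2e^{-h}.$$

Each antidiagonal has at most $n$ entries. For the uniform vector $p$ we thus have

$$n\sum_{k,l}p_kp_l\beta_{kl}^2\le4\sum_{h\ge0}\big(e^{-2\mu h}+e^{-2h}\big),$$

which depends only on $\mu$. Lemma 2 and Proposition 1(iii) give $\mathcal N(\mathcal R)\ge\frac1{2\pi}\log r-C_\mu$ whenever $\varepsilon_\delta(\mathcal R)\le\eta$. ∎

For polynomial or exponential decay, the number of steps is easy to estimate.

**Corollary 1.** Assume that $G$ has infinite rank and that $\sigma_{i+1}\ge\rho\sigma_i$ for some $\rho\in(0,1)$ and all $i$. Then, for $0<\delta\le1$ and $K\ge2e^\mu$,

$$\mathcal N^*\big(\delta,K\delta^{\mu/(\mu+1)}\big)=\frac1{2\pi}\log\Big(1+\frac{\log(1/\delta)}{\log K}\Big)+O(1),$$

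where the remainder is bounded in terms of $\mu$ and $\rho$ alone.

*Proof.* Nonzero rows of $\Theta^w$ have $|a_i|\le a_1$, so $r_w(\tau)\le2a_1+1$.

Put $g=\lceil\log(1/\rho)\rceil$. Since $a_i-a_{i+1}\le g$, any $g$ consecutive integers not exceeding $a_1$ contain some $a_j$. Two nonzero rows with $a_i\ge a_{i'}+g$ are then distinct, because some $j$ satisfies $-a_i\le a_j<-a_{i'}$. Selecting such rows greedily gives $r_w(\tau)\ge1+\lfloor a_1/g\rfloor$. Hence

$$r_w(\tau)\asymp1+w^{-1}\log(1/\tau), \tag{10}$$

with constants depending only on $\rho$. Apply Theorem 2 with $w=\mu^{-1}\log(K/2)$. ∎

The sources used so far depend on $\delta$. At the optimal order, divergence also occurs for a fixed, fully coherent source.

**Corollary 2.** Let $G$ be as in Corollary 1. Let $\delta_k\to0$, and let $\mathcal R_k$ be linear estimators with $\varepsilon_{\delta_k}(\mathcal R_k)\le K\delta_k^{\mu/(\mu+1)}$ for a fixed $K$. Then

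$$\sup_k\,\operatorname{neg}\mathcal R_k(Gxx^*G^*)=+\infty$$

for a residual set of vectors $x$ in the closed span of the $v_i$.

*Proof.* We may assume $K\ge2e^\mu$. The proof of Theorem 2, together with (10), provides projectors $P_k$ of rank $O(\log(1/\delta_k))$ such that the continuous quadratic forms

$$\psi_k(x)=-\operatorname{tr}\big(P_k\mathcal R_k(Gxx^*G^*)\big)$$

on that span satisfy $\sup_{\|x\|=1}\psi_k(x)\to\infty$.

If $x_0$ is a finite combination of the $v_i$, then $x_0x_0^*=|G|^\mu W|G|^\mu$ for some $W\succeq0$ of rank at most one. Hence

$$|\psi_k(x_0)|\le\|x_0\|^2+\|P_k\|_F\,K\delta_k^{\mu/(\mu+1)}\|W\|_F,$$

which is bounded in $k$.

Suppose that one of the closed sets $\{x:\sup_k\psi_k(x)\le A\}$ contains a ball. By density, we may centre the ball at such an $x_0$. For all sufficiently small $y$, the parallelogram law gives

$$\psi_k(y)=\tfrac12\psi_k(x_0+y)+\tfrac12\psi_k(x_0-y)-\psi_k(x_0)\le A-\psi_k(x_0).$$

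This bounds the $\psi_k$ above uniformly on the unit sphere, a contradiction. These sets are therefore nowhere dense, and Baire's theorem together with (4) gives the claim. ∎

**Remark 5.** Noise does not hide the effect. Adding an admissible $E$ to the data changes the trace in (6) by at most $\sqrt n\,\eta$. This tends to zero in the settings of both Theorem 1 and Corollary 2.

## 5. The one-step methods: two case studies

### 5.1. Truncated SVD

The one-step tSVD filter is itself a staircase, so its negative power is known exactly.

**Corollary 3.** Let $0<\tau\le1$, and let $r$ be the number of steps of $\Phi^{\rm tSVD}$. The negative power of one-step tSVD equals $\nu_{\lfloor r/2\rfloor}$. In particular:

(i) If no singular value lies in $[\tau,\sqrt\tau)$, the method coincides with a two-step tSVD. Otherwise its negative power is at least $1/3$.

(ii) If $\sigma_i=i^{-b}$ for all $i\ge1$, its negative power is $\frac1{4\pi b}\log(1/\tau)+O(1)$.

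*Proof.* The formula is Proposition 1(i). Row $i$ is nonzero exactly when $\sigma_i\ge\tau$. If all such $\sigma_i$ are at least $\sqrt\tau$, the ones form a square block. Otherwise some nonzero row has a zero on the diagonal and differs from the first row, so $r\ge2$.

In (ii), row $i$ has $\lfloor T/i\rfloor$ ones, where $T=\tau^{-1/b}$. These lengths are distinct for $i\le\sqrt T$, and are at most $\sqrt T$ for larger $i$. Thus $\lfloor\sqrt T\rfloor\le r\le2\sqrt T$, and Proposition 1(iii) applies. ∎

**Remark 6.** In case (ii), the negative power has order $\log(1/\tau)$, whereas order $\log\log(1/\tau)$ is attainable. Rounding the singular values as in (8) achieves this reduction and changes the error bound only by a constant factor.

### 5.2. Tikhonov

**Theorem 3.** There is an absolute constant $C$ such that, for every $G$ and every $0<\lambda\le1$,

$$\Big|\mathcal N(\mathcal R_{\Phi^{\rm Tik}})-\frac1{2\pi}\log r_1(\sqrt\lambda)\Big|\le C .$$

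If $G$ is as in Corollary 1, the negative power is $\frac1{2\pi}\log\log(1/\lambda)+O(1)$ as $\lambda\to0$.

*Proof.* Put $\tau=\sqrt\lambda$. With $\mu=1$ and $\delta=\tau^2$, inequality (5) bounds the error by $\tau/2+\delta/(2\tau)=\tau$. Theorem 2 with $w=1$ gives the lower bound.

For the upper bound we compare $\Phi^{\rm Tik}$ with $\Theta^1$. Write $\log(\sigma_i/\sqrt\tau)=a_i+\xi_i$ with $0\le\xi_i<1$, and for $k\in\mathbb Z$ set

$$g_k(y)=\frac1{1+e^{-2(k+y)}}-\mathbb 1[k\ge0].$$

On $[0,2]$ we have $|g_k|\le e^{4-2|k|}$ and $|g_k'|\le2e^{4-2|k|}$. Moreover,

$$\Phi^{\rm Tik}_{ij}-\Theta^1_{ij}=\sum_{k\in\mathbb Z}\mathbb 1[a_i+a_j=k]\;g_k(\xi_i+\xi_j).$$

The indicator is the inner product of the coordinate vectors of $\ell^2(\mathbb Z)$ with indices $a_i$ and $k-a_j$. Its multiplier norm is therefore at most one. For the second factor, write

$$g_k(\xi_i+\xi_j)=g_k(\xi_j)+\int_0^1\mathbb 1[y<\xi_i]\,g_k'(y+\xi_j)\,dy .$$

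By Lemma 1(c), its multiplier norm is at most $3e^{4-2|k|}$. Summing over $k$ bounds $\|\Phi^{\rm Tik}-\Theta^1\|_{\rm m}$ by an absolute constant. Lemma 1(b) and Proposition 1 give the upper bound, and (10) gives the last assertion. ∎

**Remark 7.** An upper bound of order $\log\log(1/\lambda)$, with twice our leading constant, also follows from [1, Theorem 3.8]. Theorems 2 and 3 show more. For each forward operator, no linear estimator with an error bound of the same order has less negative power than the one-step Tikhonov method, except by an additive constant.

## 6. Discussion and future work

Our results give a role to the jitter observed in [12]. In the optimal filter (7), the product $\sigma_i\sigma_j$ determines the filter factor everywhere except in the zone

$$q^{2m+2}<\sigma_i\sigma_j\le q^{2m+1}.$$

On a logarithmic scale this zone has relative width $1/(2m+1)$, and the case $m=0$ is two-step tSVD. Narrowing the zone improves the convergence rate, in agreement with the expectation of [12]. It also raises the negative power through the levels $\nu_m$, and Theorem 1 shows that no other linear construction does better.

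The negative power is a worst case over all sources of unit power, including those that do not satisfy the source condition. Its divergence is also slow. At the dimensions of M/EEG we expect the first jump to matter most: it already occurs for one-step tSVD with two singular values.

Linearity is essential. Setting the negative eigenvalues to zero restores positivity without increasing the Frobenius error. The resulting estimator, however, no longer commutes with averaging over trials or frequencies. It also keeps the spurious positive power. For the filters (3), the estimate has nonnegative trace, so the total power after clipping is at least the negative power removed. In the setting of Corollary 2, this total is unbounded even for a fixed source and exact data.

We have not found a closed form for $\nu_m$ when $m\ge2$. It would also be useful to determine the corresponding trade-off when the data error is the sampling error of Welch's estimator, and to measure the negative power on realistic head models.
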